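\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\jj}{\hat{\jmath}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hr}{\mathscr{H}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\st}{\mathrm{st}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
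\newtheorem{remark}{Remark}

\begin{document}
\title{Peak Bounds with Sharp Exponents for the Uniform Multiconductor Telegrapher's Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much a uniform passive line with $n$ conductors can amplify the peak of a signal. Consider a matched line with constant or relaxation-type losses, whose shunt admittance is a scalar function times its capacitance matrix. In the capacitance-weighted norm, its peak-to-peak gain is $O(n^{3/4}\log^7 n)$, and $O(n^{1/2}\log^7 n)$ for inputs of fixed direction. The constants are independent of the length, the losses and the modal speeds, and diagonalizability is not assumed. Both exponents are sharp, the second already for step inputs. Without losses they would be $1/2$ and $0$. The exponent $3/4$ is also sharp for free transients under arbitrary constant positive semi-definite resistance and conductance matrices, on an infinite line or one with open or short-circuited ends. The upper bounds follow from one estimate for matrix exponentials, which also covers constant-coefficient symmetric hyperbolic--parabolic systems with symmetric damping in one space dimension.
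\end{abstract}

\section{Introduction}
\label{sec:introduction}

Voltages and currents on a uniform line with $n$ conductors above a ground obey the Telegrapher's equation~\cite{paul}. Its coefficients are the inductance, capacitance, resistance and conductance matrices $\Lb,\Cb,\Rb,\Gb$. These do not commute, and the usual remedy is to diagonalize $(\Lb s+\Rb)(\Cb s+\Gb)$ at each frequency. That is not always possible, and estimates obtained in this way deteriorate as a defective case is approached. Motivated by electrical faults, Selvaratnam, Moreschini, Das, Parisini and Sandberg~\cite{source} dispensed with diagonalizability, and bounded the network parameter matrices of the line over a complex half-plane. Their bounds control the \emph{energy} of the port signals, with constants that depend on the line and grow exponentially with its length.

Insulation failure, sensor saturation and crosstalk errors depend on the \emph{peak} of a signal, which an energy bound does not control. For $n=1$, a matched line has a non-negative impulse response of mass at most one, so it never amplifies a peak. For $n>1$ this positivity is lost. Modes travel at different speeds, the losses keep converting them into each other, and contributions launched at different times can arrive together. It is then not evident that the amplification stays bounded over all lengths and all line constants, even for $n=2$.

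In this work, the amplification is shown to be bounded in terms of $n$ alone, and its order of growth is identified. The main case is a matched line whose shunt admittance is a scalar function times $\Cb$. This includes $\Gb=0$, and some restriction of this kind is necessary (Remark~\ref{rem:G}). Frequency-dependent losses of relaxation type, such as the skin effect, are allowed. With voltages measured by $\|\Cb^{1/2}v\|$, the suprema over all such lines and all lengths are as follows (Theorem~\ref{thm:matched}).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Largest ratio of output peak to input peak & Lossless lines & Lossy lines\\
\hline
Arbitrary inputs & $n^{1/2}$ & $n^{3/4+o(1)}$\\
Inputs of fixed direction & $1$ & $n^{1/2+o(1)}$\\
Step inputs & $1$ & $n^{1/2+o(1)}$\\
\hline
\end{tabular}
\end{center}
The lossless column is elementary. Thus resistance, although it only removes energy, raises the worst-case peak by a power of $n$. For constant coefficients with arbitrary $\Rb,\Gb\succeq0$, the exponent $3/4$ also governs free transients on an infinite line, or on one with open or short-circuited ends (Theorem~\ref{thm:transient}).

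Earlier peak bounds for such systems have constants that depend on the system. Sufficient conditions for bounded-input bounded-output stability of hyperbolic boundary control systems are given in~\cite{schwenninger}. The Green's functions of dissipative hyperbolic and hyperbolic--parabolic systems are estimated in~\cite{bianchini,liuzeng}, under the coupling condition of Shizuta and Kawashima. The closest work known to us concerns $e^{A+tB}$ for Hermitian $A,B$. Stahl~\cite{stahl} proved the conjecture of Bessis, Moussa and Villani that its trace is the Laplace transform of a positive measure. Katsnelson~\cite{katsnelson} showed that the matrix itself is the transform of a measure, which need not be positive, and bounded the total variation by $ne^{n\|A\|}$. For a line, a bound of that form is exponential in the product of length and resistance. Theorem~\ref{thm:upper} removes the dependence on $\|A\|$ for $A\preceq0$, and Theorem~\ref{thm:lower} shows that its powers of $n$ cannot be lowered.

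The proofs use a matrix version of the scalar Rogers functions of~\cite{rogers,kwasnicki}. Three further ideas are borrowed. Bounding an evolution through the arc length of a resolvent comes from work on the Kreiss matrix theorem~\cite{leveque,spijker}. Repeated bisection of a finite set, at a logarithmic cost, is familiar from estimates for Lipschitz functions of matrices~\cite{farforovskaya}. Pairing a Toeplitz matrix with a rapidly growing diagonal matrix is a known source of counterexamples in functional calculus~\cite{mccarthy,mcintosh}.

Notation is fixed below. Section~\ref{sec:model} derives the transition and propagation matrices of the line, and shows that both are exponentials of Rogers functions. Section~\ref{sec:upper} bounds every such exponential, and Section~\ref{sec:lower} constructs examples that nearly attain the bounds. The consequences for transmission lines are drawn in Section~\ref{sec:lines}, and Section~\ref{sec:conclusion} concludes.

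\subsection{Preliminaries}
\subsubsection{Sets and numbers}
The imaginary unit is $\jj$, and $\C^+:=\{s\in\C\mid\Re s>0\}$. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$, which in particular does not depend on $n$. Throughout,
\[
\ell:=\log(8n),\qquad \epsilon:=1/\ell,
\]
so that $\epsilon<\frac12$ and $n^\epsilon\le e$.

\subsubsection{Linear algebra}
The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. A scalar added to a matrix stands for that multiple of the identity $\I$. The Hermitian part of $X$ is $\Hr(X):=(X+X^*)/2$, and $X$ is \emph{accretive} if $\Hr(X)\succ0$. Since $\Hr(X^{-1})=X^{-1}\Hr(X)X^{-*}=X^{-*}\Hr(X)X^{-1}$, the inequality $\Hr(X)\succeq a\I$ with $a>0$ implies
\begin{equation}\label{eq:accretive}
\|X^{-1}\|\le 1/a,\qquad X^{-1}X^{-*}\preceq \Hr(X^{-1})/a,\qquad X^{-*}X^{-1}\preceq \Hr(X^{-1})/a .
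\end{equation}
The principal square root $\sqrt X$ is the one with spectrum in $\C^+$.

\subsubsection{Functions and measures}
The following consequences of the Herglotz representation are classical; see~\cite{gesztesy}.
\begin{proposition}\label{prop:herglotz}
Let $F:\C^+\to\C^{n\times n}$ be analytic, with $\Hr(F)\succeq0$.
\begin{enumerate}
\item For any $t_1,\dots,t_N>0$, the block matrix with blocks $(F(t_l)^*+F(t_m))/(t_l+t_m)$ is positive semi-definite.
\item If $\|F(\lambda)\|\le1/\Re\lambda$ on $\C^+$, then $F(\lambda)=\int_\R(\lambda+\jj h)^{-1}E(\dd h)$ for a positive semi-definite matrix measure $E$ with $E(\R)\preceq\I$.
\end{enumerate}
\end{proposition}

A finite $\C^{n\times n}$-valued Borel measure $M$ on $\R$ has Fourier transform $\widehat M(k):=\int e^{-\jj kx}M(\dd x)$.
\begin{defn}[Peak gains]\label{def:gains}
With $u,w$ ranging over the unit vectors of $\C^n$, and the integrals denoting total variations,
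\[
\|M\|_\pk:=\sup_u\int\|M(\dd x)u\|,\qquad
\|M\|_\dir:=\sup_{u,w}\int|w^*M(\dd x)u|,\qquad
\|M\|_\st:=\sup_{t\in\R}\|M((-\infty,t])\| .
\]
\end{defn}
Suppose $M$ has Hermitian values, and define the peak of a signal $f$ as $\sup_t\|f(t)\|$. Then $\|M\|_\pk$ is the peak-to-peak gain of $f\mapsto M*f$. The gain over inputs of fixed direction, that is, scalar waveforms times a constant vector, is $\|M\|_\dir$. The gain over steps is $\|M\|_\st$. Hence $\|M\|_\st\le\|M\|_\dir\le\|M\|_\pk$. All three are unchanged by increasing affine changes of $x$. For real $M$, restriction to real signals alters them by at most an absolute factor.

If $\widehat M_\eta\to\widehat M$ boundedly almost everywhere, then $M_\eta\to M$ as distributions. Testing against smooth compactly supported functions gives
\begin{equation}\label{eq:lsc}
\|M\|_\pk\le\liminf\|M_\eta\|_\pk,\qquad \|M\|_\dir\le\liminf\|M_\eta\|_\dir,\qquad \|M\|_\st\le2\liminf\|M_\eta\|_\st .
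\end{equation}
For the last inequality, approximate the indicator of $(-\infty,t]$ pointwise by test functions of total variation $2$, and integrate by parts.

\section{Transition and propagation matrices}
\label{sec:model}
\subsection{Transmission line dynamics}
The voltages $v(t,\zeta)\in\R^n$ and currents $i(t,\zeta)\in\R^n$, at time $t$ and position $\zeta$, satisfy
\begin{equation}\label{eq:telegraph}
\Cb\,\partial_tv+\partial_\zeta i+\Gb v=0,\qquad \Lb\,\partial_ti+\partial_\zeta v+\Rb i=0 .
\end{equation}
\begin{assumption}[Constant coefficients]\label{ass:const}
The matrices $\Lb,\Cb\succ0$ and $\Rb,\Gb\succeq0$ are real, symmetric and constant.
\end{assumption}
The variable $f:=(\Cb^{1/2}v,\Lb^{1/2}i)$ is normalised so that $\frac12\|f\|^2$ is the stored energy per unit length. It satisfies $\partial_tf+B\partial_\zeta f+Af=0$, where
\begin{equation}\label{eq:AB}
A=\begin{bmatrix}\Cb^{-1/2}\Gb\Cb^{-1/2}&0\\0&\Lb^{-1/2}\Rb\Lb^{-1/2}\end{bmatrix}\succeq0,\qquad
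B=\begin{bmatrix}0&\Cb^{-1/2}\Lb^{-1/2}\\ \Lb^{-1/2}\Cb^{-1/2}&0\end{bmatrix}=B^* .
\end{equation}
On an infinite line, the spatial Fourier transform of $f$ therefore evolves by the \emph{transition matrix} $e^{-t(A+\jj kB)}$. Its exponent belongs to the following class, which for $n=1$ is that of~\cite[Definition 3.2]{kwasnicki}.

\begin{defn}[Rogers function]\label{def:rogers}
An analytic function $\Phi:\C\setminus\jj\R\to\C^{n\times n}$ is a \emph{Rogers function} if $\Phi(-\overline k)=\Phi(k)^*$ for all $k$, and $\Hr(\Phi(k)/k)\succeq0$ for all $k\in\C^+$.
\end{defn}
These functions form a convex cone, which contains $A+\jj kB+k^2D$ whenever $A,D\succeq0$ and $B$ is Hermitian. The definition gives
\begin{equation}\label{eq:rotate}
\forall z\in\C^+,\ \forall k\in\R\setminus\{0\},\qquad \Hr\big(z\Phi(k/z)\big)\succeq0,
\end{equation}
directly for $k>0$, and by taking adjoints for $k<0$.

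\subsection{Propagation matrix derivation}
For a line initially at rest, the Laplace transform of \eqref{eq:telegraph} in time reads $\partial_\zeta V=-Z(s)I$ and $\partial_\zeta I=-Y(s)V$, with $Z(s)=\Lb s+\Rb$ and $Y(s)=\Cb s+\Gb$. For input--output questions we restrict the matrix structure of $Y$, but admit frequency-dependent losses.

\begin{assumption}[Relaxation losses]\label{ass:relax}
The series impedance and shunt admittance per unit length are
\[
Z(s)=\Rb+\Lb s+\int_{(0,\infty)}\frac{s}{s+\lambda}\,\Pi(\dd\lambda),\qquad
Y(s)=y(s)\Cb,\qquad y(s)=g+s+\int_{(0,\infty)}\frac{s}{s+\lambda}\,\mu(\dd\lambda).
\]
Here $\Lb,\Cb,\Rb$ are as in Assumption~\ref{ass:const}, $g\ge0$, the measure $\Pi$ has real positive semi-definite values, $\mu$ is a non-negative measure, and both integrate $(1+\lambda)^{-1}$.
\end{assumption}
The choice $\Pi=0$, $\mu=0$ recovers \eqref{eq:telegraph} with $\Gb=g\Cb$. The integral in $Z$ accommodates any network of resistors and coupled inductors in Foster form, as well as a skin-effect term proportional to $\sqrt s$.

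The forward wave is $V=e^{-\zeta\sqrt{ZY}}V(s,0)$ with $I=Y\sqrt{ZY}^{\,-1}V$. A line of length $d$ is \emph{matched} if it is terminated in the characteristic admittance $Y\sqrt{ZY}^{\,-1}$. Its voltage transfer function is then the \emph{propagation matrix}
\[
H_d(s):=e^{-d\sqrt{Z(s)Y(s)}} .
\]
As in~\cite{source}, accretivity takes the place of diagonalization. The integral used below is that of the geometric mean of accretive matrices~\cite{drury}.

\begin{proposition}\label{prop:gamma}
Under Assumption~\ref{ass:relax}, $\Gamma(s):=\Cb^{1/2}\sqrt{Z(s)Y(s)}\,\Cb^{-1/2}$ exists on $\C^+$, where both $\Gamma(s)$ and $\Gamma(s)/s$ are accretive. It continues analytically to $\C\setminus(-\infty,0]$, and $k\mapsto\Gamma(\jj k)$ is a Rogers function.
\end{proposition}
\begin{proof}
Put $\tilde Z:=\Cb^{1/2}Z\Cb^{1/2}$, and for $s\notin(-\infty,0]$ define
\[
\Gamma(s):=\frac2\pi\int_0^\infty\big(\tilde Z(s)^{-1}+\tau^2y(s)^{-1}\big)^{-1}\dd\tau .
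\]
Choose any $z\in\C^+$ with $zs\in\C^+$. Since $zs/(s+\lambda)=(z^{-1}+\lambda(zs)^{-1})^{-1}\in\C^+$, both $z\tilde Z(s)$ and $zy(s)$ are accretive. By \eqref{eq:accretive}, the integral converges locally uniformly in $s$, and $z\Gamma(s)$ is accretive. For $s>0$, the spectral theorem shows that $\Gamma(s)$ is the positive square root of $y(s)\tilde Z(s)$. Thus $\Gamma^2=y\tilde Z=\Cb^{1/2}ZY\Cb^{-1/2}$ and $\Gamma(\overline s)=\Gamma(s)^*$ everywhere, by analyticity.

For $s\in\C^+$, take $z=1$ and $z=1/s$. This gives both accretivity claims, and identifies $\Gamma$ as the principal root. For $s=\jj k$ with $k\in\C^+$, take $z=e^{-\jj\gamma}/k$ and let $\gamma\downarrow0$, to obtain $\Hr(\Gamma(\jj k)/k)\succeq0$.
\end{proof}
In the normalised voltages $\Cb^{1/2}v$, the propagation matrix is $e^{-d\Gamma(s)}$. Both matrices of interest thus have the form $e^{-\Phi(k)}$ for a Rogers function $\Phi$.

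\section{The exponential of a Rogers function}
\label{sec:upper}
Fix an $n\times n$ Rogers function $\Phi$ and unit vectors $u,w\in\C^n$. The two gains are treated together, by letting the seminorm $p$ and the exponent $\alpha$ be either of the pairs
\begin{equation}\label{eq:pairs}
p(X)=|w^*Xu|,\quad\alpha=\tfrac12;\qquad\qquad p(X)=\|Xu\|,\quad\alpha=\tfrac34 .
\end{equation}
In both cases $p\le\|\cdot\|_F$.

The kernel of $e^{-t\Phi}$ will be examined by an observer moving at speed $b$. The Laplace transform of what this observer sees is an integral over $k$ of the resolvent
\begin{equation}\label{eq:res}
\Rs_b(\sigma,z,k):=\big(\sigma+z\Phi(k/z)-\jj kb\big)^{-1},\qquad \sigma,z\in\C^+,\quad b\in\R,\quad k\in\R\setminus\{0\},
\end{equation}
at $z=1$. The extra parameter $z$ serves for interpolation and for analytic continuation. By \eqref{eq:accretive} and \eqref{eq:rotate}, $\|\Rs_b\|\le1/\Re\sigma$. There are three stages. At high frequencies, the resolvent is small unless $b$ is near one of a few speeds. At those speeds, its variation in $k$ is of order $n^\alpha$. Finally, integration over $b$ is reduced to variation in $k$.

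\subsection{Localisation of the resolvent}
When $\sigma$ and $z$ have the same argument, the resolvent is an average of scalar first-order terms with positive weights.

\begin{lemma}\label{lem:rep}
For every $\rho>0$ and $b\in\R$, there is a positive semi-definite matrix measure $E_{\rho,b}$ with $E_{\rho,b}(\R)\preceq\I$ such that
\begin{equation}\label{eq:rep}
\Rs_b(\rho z,z,k)=\int_\R\frac{E_{\rho,b}(\dd h)}{\rho z+\jj kh}
\end{equation}
for all $z\in\C^+$ and $k\in\R\setminus\{0\}$.
\end{lemma}
\begin{proof}
The function $F(\lambda):=(\lambda/\rho)\Phi(\rho/\lambda)$ has $\Hr(F)\succeq0$ on $\C^+$. By \eqref{eq:accretive} and Proposition~\ref{prop:herglotz},
\begin{equation}\label{eq:F}
(\lambda+F(\lambda)-\jj b)^{-1}=\int_\R\frac{E_{\rho,b}(\dd h)}{\lambda+\jj h}
\end{equation}
for a measure of the required kind. For $k>0$, set $\lambda=\rho z/k$. For $k<0$, use $\Rs_b(\sigma,z,k)^*=\Rs_b(\overline\sigma,\overline z,-k)$.
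\end{proof}

For $r\in(0,\infty]$, define
\[
Q_\rho(b,r):=\int_\R\min\{1,r/|h|\}\,E_{\rho,b}(\dd h).
\]
If $\Phi(k)=\jj kB$, this is a smoothed spectral projection of $B$ onto $[b-r,b+r]$. In general there is no such spectral decomposition, but these matrices remain almost orthogonal when the intervals are far apart.

\begin{defn}[Separated family]\label{def:sep}
A family of pairs $(b_l,r_l)\in\R\times(0,\infty]$ is \emph{separated} if, for some integer $N$, it has at most $N$ members and $|b_l-b_m|\ge2N^3(r_l+r_m)$ whenever $l\ne m$.
\end{defn}

\begin{lemma}\label{lem:packing}
For every separated family and every $\rho>0$, $\sum_lQ_\rho(b_l,r_l)\preceq5\I$.
\end{lemma}
\begin{proof}
The claim is clear for a single pair, so assume that all radii are finite. Let $F$ be as in \eqref{eq:F}, let $x$ be a unit vector, and set
\[
t_l:=Nr_l,\qquad x_l:=t_l\big(t_l+F(t_l)-\jj b_l\big)^{-1}x .
\]
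Then $\|x_l\|\le1$ and $F(t_l)x_l=t_lx-(t_l-\jj b_l)x_l$. By Proposition~\ref{prop:herglotz}, the numbers
\[
P_{lm}:=x_l^*\,\frac{F(t_l)^*+F(t_m)}{t_l+t_m}\,x_m
=\frac{t_l\,x^*x_m+t_m\,x_l^*x}{t_l+t_m}-\Big(1+\jj\,\frac{b_l-b_m}{t_l+t_m}\Big)x_l^*x_m
\]
form a positive semi-definite matrix. On its diagonal, $0\le\Re(x^*x_l)-\|x_l\|^2\le1$. Hence $|P_{lm}|\le1$, and for $l\ne m$,
\[
|x_l^*x_m|\le\frac{2(t_l+t_m)}{|b_l-b_m|}\le N^{-2}.
\]
The sum $S:=\sum_l\Re(x^*x_l)$ therefore satisfies $S^2\le\|\sum_lx_l\|^2\le S+1$, so $S\le2$. By \eqref{eq:F},
\[
\Re(x^*x_l)=\int\frac{t_l^2}{t_l^2+h^2}\,x^*E_{\rho,b_l}(\dd h)x .
\]
Since $\min\{1,r_l/|h|\}\le 2t_l^2/(t_l^2+h^2)+1/N$, it follows that $\sum_lx^*Q_\rho(b_l,r_l)x\le2S+1\le5$.
\end{proof}

Taking traces limits the number of separated places at which the resolvent can be large. The resulting points stand in for the modal speeds.

\begin{lemma}\label{lem:speeds}
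Let $\Re\sigma=1$, $z=e^{\pm\jj\epsilon}$ and $0<\delta\le1$. There are an integer $q\ge1$ and a set $\Sigma\subset\R$ of $N=2^q-1\lesssim n|\sigma|/\delta$ points such that
\[
\|\Rs_b(\sigma,z,k)\|_F>\delta\quad\Longrightarrow\quad|k|\dist(b,\Sigma)\le2N^3 .
\]
\end{lemma}
\begin{proof}
The resolvent identity gives $\Rs_b(\sigma,z,k)=\big(\I-(\sigma-z)\Rs_b(\sigma,z,k)\big)\Rs_b(z,z,k)$, where the first factor has norm at most $3|\sigma|$. Since $|z+\jj x|^2\ge(1+x^2)/2$ for real $x$, Lemma~\ref{lem:rep} yields
\[
\|\Rs_b(\sigma,z,k)\|_F\le5|\sigma|\tr Q_1(b,1/|k|).
\]
Let $N$ be the least integer of the form $2^q-1$ that exceeds $25n|\sigma|/\delta$. To each $(b,k)$ with $\|\Rs_b\|_F>\delta$, attach the closed interval with centre $b$ and radius $2N^3/|k|$. No $N$ of these intervals are pairwise disjoint, for otherwise Lemma~\ref{lem:packing} would give $N\delta\le25n|\sigma|$.

It is classical that some set of at most $N-1$ points then meets every interval. Indeed, the infimum $x$ of the right endpoints is finite. The intervals that miss $x$ lie to its right, and any finite number of them are disjoint from some further interval. They thus include no $N-1$ pairwise disjoint ones, and induction applies. Adding arbitrary points gives $\Sigma$.
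\end{proof}

\subsection{Variation of the resolvent}
Let $\Dd$ denote either of the operations
\[
\Dd f(k):=f'(k),\qquad\qquad \Dd f(k):=\frac{f(k)-f(-k)}{2k},
\]
always applied in the variable $k$. In \eqref{eq:DR} and \eqref{eq:sandwich} below, the upper sign refers to the first and the lower sign to the second. Fix a separated family $(b_l,r_l)$, and set
\[
J_p(\sigma,z):=\sum_l\int_{|k|>|\sigma|/r_l}p\big(\Dd\Rs_{b_l}(\sigma,z,k)\big)\dd k .
\]
Write $J_F$ for the same quantity with $\|\cdot\|_F$ in place of $p$. In the next two proofs, $\rho:=|\sigma|/|z|$, and
\[
E_{\rho,b_l}(\dd h)=e_l(h)\,\nu_l(\dd h),\qquad \nu_l:=\tr E_{\rho,b_l},\qquad e_l(h)\succeq0,\qquad\tr e_l(h)=1 .
\]
By \eqref{eq:rep},
\begin{equation}\label{eq:DR}
\Dd\Rs_{b_l}(\rho z,z,k)=\int\frac{-\jj h\,e_l(h)}{(\rho z+\jj kh)(\rho z\pm\jj kh)}\,\nu_l(\dd h).
\end{equation}
The first estimate holds on a single ray of values of $z$, and has the same order as for a lossless line.

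\begin{lemma}\label{lem:aligned}
If $\arg z=\arg\sigma$, then $J_p(\sigma,z)\lesssim n^{2\alpha-1}/\Re\sigma$.
\end{lemma}
\begin{proof}
Here $\sigma=\rho z$. By the Cauchy--Schwarz inequality,
\[
\int_{|k|>|\sigma|/r}\frac{|h|\dd k}{|\sigma+\jj kh|\,|\sigma\pm\jj kh|}\le\int_{|x|>|\sigma h|/r}\frac{\dd x}{|\sigma+\jj x|^2}\lesssim\frac{\min\{1,r/|h|\}}{\Re\sigma}.
\]
For the last step, the integral over all $x$ is $\pi/\Re\sigma$, and if $|h|\ge2r$ then $|\sigma+\jj x|\ge|x|/2$ on the domain of integration. Thus \eqref{eq:DR} gives
\[
J_p\lesssim\frac1{\Re\sigma}\sum_l\int\min\{1,r_l/|h|\}\,p(e_l(h))\,\nu_l(\dd h).
\]
For $e\succeq0$, one has $|w^*eu|^2\le(w^*ew)(u^*eu)$ and $\|eu\|^2\le(\tr e)(u^*eu)$. By Cauchy--Schwarz and Lemma~\ref{lem:packing}, the sum is at most $5$ in the first case of \eqref{eq:pairs}, and at most $5\sqrt n$ in the second.
\end{proof}

The second estimate is of order $n$, but holds for all $z$.

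\begin{lemma}\label{lem:frobenius}
If $0<\varphi\le1$ and $|\arg z|\le\frac\pi2-\varphi$, then $J_F(\sigma,z)\lesssim n/(\varphi^3\Re\sigma)$.
\end{lemma}
\begin{proof}
Fix $l$, and abbreviate $\Rs(k):=\Rs_{b_l}(\sigma,z,k)$ and $\Rs^0(k):=\Rs_{b_l}(\rho z,z,k)$. Let $c:=\sigma-\rho z$, so that $|c|\le2|\sigma|$. The inverses of $\Rs$ and $\Rs^0$ differ by the constant $c$. Hence $\Rs=(\I-c\Rs)\Rs^0=\Rs^0(\I-c\Rs)$, and
\begin{equation}\label{eq:sandwich}
\Dd\Rs(k)=\big(\I-c\Rs(k)\big)\,\Dd\Rs^0(k)\,\big(\I-c\Rs(\pm k)\big).
\end{equation}
Fix $h\ne0$ and write $e=e_l(h)$. By \eqref{eq:accretive}, both $\|(\I-c\Rs(k))e^{1/2}\|_F^2$ and $\|e^{1/2}(\I-c\Rs(k))\|_F^2$ are at most
\[
a_h(k):=2+\frac{8|\sigma|^2}{\Re\sigma}\Re\tr\big(e\,\Rs(k)\big).
\]
Moreover, $|\rho z+\jj x|^2\ge(1-\cos\varphi)(|\sigma|^2+x^2)$ for real $x$. Put $k_0:=|\sigma|/r_l$ and
\[
\omega_h(k):=\frac{|h|}{(|\sigma|+k|h|)^2}\cdot\frac{k^2}{(k+k_0)^2},
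\]
where the second factor is at least $\frac14$ for $k>k_0$. Then \eqref{eq:DR} and \eqref{eq:sandwich} give
\begin{equation}\label{eq:weighted}
\int_{|k|>k_0}\|\Dd\Rs\|_F\dd k\lesssim\varphi^{-2}\int_{h\ne0}\int_0^\infty\omega_h(k)\big(a_h(k)+a_h(-k)\big)\dd k\;\nu_l(\dd h).
\end{equation}
The weight is bounded by both $|h|(|\sigma|+k|h|)^{-2}$ and $|h|^{-1}(k+k_0)^{-2}$, so
\begin{equation}\label{eq:mass}
\int_0^\infty\omega_h(k)\dd k\le\min\{1,r_l/|h|\}/|\sigma| .
\end{equation}

The term containing $\Rs$ is now estimated by rotating the contour. Let $\gamma_0:=(\arg\sigma+\arg z)/2$. For every $\gamma$ between $0$ and $\gamma_0$, both $e^{-\jj\gamma}\sigma$ and $e^{-\jj\gamma}z$ lie in $\C^+$. Formula \eqref{eq:res} therefore continues $\Rs$ analytically and boundedly to the corresponding double sector, with
\[
\Rs(ke^{\jj\gamma})=e^{-\jj\gamma}\,\Rs_{b_l}(e^{-\jj\gamma}\sigma,e^{-\jj\gamma}z,k),\qquad k\in\R\setminus\{0\}.
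\]
Since $|\arg\sigma-\gamma_0|\le(\pi-\varphi)/2$, this has norm at most $1/(|\sigma|\sin\frac\varphi2)$ at $\gamma=\gamma_0$. Also $|\omega_h(ke^{\jj\gamma})|\le4\omega_h(k)$ for $k>0$, because $|\gamma|<\frac\pi2$. By Cauchy's theorem, for either sign,
\[
\Big|\int_0^\infty\omega_h(k)\tr\big(e\,\Rs(\pm k)\big)\dd k\Big|\lesssim\frac1{\varphi|\sigma|}\int_0^\infty\omega_h(k)\dd k .
\]
Together with \eqref{eq:mass}, this bounds the right-hand side of \eqref{eq:weighted} by a constant times $\tr Q_\rho(b_l,r_l)/(\varphi^3\Re\sigma)$. Sum over $l$, using Lemma~\ref{lem:packing}.
\end{proof}

The positive real axis lies at most halfway, in angle, from the ray of Lemma~\ref{lem:aligned} to the far side of $\C^+$. This is the origin of the exponents $\frac12$ and $\frac34$.

\begin{proposition}\label{prop:variation}
If $z=e^{\pm\jj\epsilon}$, then $J_p(\sigma,z)\lesssim\ell^3n^\alpha/\Re\sigma$ and $J_F(\sigma,z)\lesssim n/\Re\sigma$.
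\end{proposition}
\begin{proof}
The second bound is Lemma~\ref{lem:frobenius} with $\varphi=1$. For the first, assume $\arg z\le\arg\sigma$, the other case being symmetric. Consider the sector $\epsilon-\frac\pi2\le\arg z'\le\arg\sigma$. By duality, $J_p(\sigma,z')$ is the supremum of the moduli of a family of scalar analytic functions of $z'$, obtained by pairing the integrands with bounded functions compactly supported in $k\ne0$. Each of them is bounded on the sector, by Lemma~\ref{lem:frobenius} with $\varphi$ small enough. Apply the three-lines theorem in $\log z'$, with Lemma~\ref{lem:aligned} on one edge, and Lemma~\ref{lem:frobenius} with $\varphi=\epsilon$ on the other. This gives
\[
J_p(\sigma,z)\lesssim\frac{(n^{2\alpha-1})^{1-\theta}(\ell^3n)^\theta}{\Re\sigma},\qquad
\theta=\frac{\arg\sigma-\arg z}{\arg\sigma+\frac\pi2-\epsilon}\le\frac{\frac\pi2+\epsilon}{\pi-\epsilon}\le\frac12+\epsilon .
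\]
The power of $n$ is at most $\alpha+\epsilon$, and $n^\epsilon\le e$.
\end{proof}

\subsection{Integration over speeds}
The points of Lemma~\ref{lem:speeds} may cluster on many scales, so they need not form a separated family. They can, however, be sorted into logarithmically many such families.

\begin{lemma}\label{lem:cover}
Let $\Sigma\subset\R$ have $2^q-1$ points, and let $\Lambda\ge1$. There exist radii $r_a\in(0,\infty]$ for $a\in\Sigma$, a partition of $\Sigma$ into $q$ classes, and a Borel partition $(\Omega_a)_{a\in\Sigma}$ of $\R\setminus\Sigma$, such that:
\begin{enumerate}
\item $|a-a'|\ge\Lambda(r_a+r_{a'})$ for distinct $a,a'$ in the same class;
\item if $b\in\Omega_a$, then $|b-a|<r_a$ and $|b-a|\le(2\Lambda)^q\dist(b,\Sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the points $1,\dots,2^q-1$ in increasing order, and let $\Sigma_l$ consist of those whose number is divisible by $2^{q-l}$. Thus $\Sigma_0=\emptyset$ and $\Sigma_q=\Sigma$. The classes are $\Sigma_l\setminus\Sigma_{l-1}$, and on the $l$th class $r_a:=\dist(a,\Sigma_{l-1})/\Lambda$. Between any two points of this class lies a point of $\Sigma_{l-1}$, which proves the first property.

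Given $b\notin\Sigma$, let $d_l:=\dist(b,\Sigma_l)$, with $d_0=\infty$. Take the largest $l$ such that $d_{l-1}>(\Lambda+1)d_l$, and assign $b$ to its nearest point $a\in\Sigma_l$, breaking ties to the left. Then $a\notin\Sigma_{l-1}$, and $\Lambda r_a\ge d_{l-1}-d_l>\Lambda|b-a|$. By the maximality of $l$, also $|b-a|=d_l\le(\Lambda+1)^qd_q$.
\end{proof}

To ensure convergence, call $\Phi$ \emph{regular} if two conditions hold. First, $\Phi(k)-\eta k^2$ is a Rogers function for some $\eta>0$. Second, for each $z\in\C^+$, the map $k\mapsto\Phi(k/z)$, extended by zero at $k=0$, is locally Lipschitz on $\R$. The first condition gives
\begin{equation}\label{eq:decay}
\|\Rs_b(\sigma,z,k)\|\le\big(\Re\sigma+\eta k^2\Re(1/z)\big)^{-1}.
\end{equation}
Regularity is used only qualitatively, and will be removed afterwards.

\begin{proposition}\label{prop:sum}
If $\Phi$ is regular, $\Re\sigma=1$ and $z=e^{\pm\jj\epsilon}$, then
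\[
\int_\R p\Big(\int_\R\Rs_b(\sigma,z,k)^3\dd k\Big)\dd b\lesssim n^\alpha\ell^3\log^3(8n|\sigma|).
\]
\end{proposition}
\begin{proof}
\emph{Step 1: splitting by the size of the resolvent.} Fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Regard
\[
\Theta_\delta(X):=\chi(\|X\|_F^2/\delta^2)\,X^2
\]
as a smooth map of the real Hilbert space $(\C^{n\times n},\|\cdot\|_F)$. This norm is submultiplicative, and $\Theta_\delta(X)=\delta^2\Theta_1(X/\delta)$. The derivatives therefore satisfy $\|D\Theta_\delta\|\lesssim\delta$ and $\|D^2\Theta_\delta\|\lesssim1$ everywhere. With $\delta_m:=2^{-m}/n$, set
\[
\Psi_0(X):=X^2-\Theta_{\delta_0}(X),\qquad\Psi_m:=\Theta_{\delta_{m-1}}-\Theta_{\delta_m}\quad(m\ge1).
\]
Both $\Psi_m$ and $D\Psi_m$ vanish where $\|X\|_F\le\delta_m$. Also $\|D^2\Psi_m\|\lesssim1$, whence $\|D\Psi_m(X)\|\lesssim\|X\|_F$. Define
\[
W_m(b):=\int_\R D\Psi_m(\Rs_b)[\jj\Rs_b^2]\dd k,\qquad\Rs_b=\Rs_b(\sigma,z,k).
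\]
The series $\sum_mW_m(b)$ telescopes, and converges to $2\jj\int\Rs_b^3\dd k$ by \eqref{eq:decay}. It thus suffices to prove
\begin{equation}\label{eq:goal}
\int p(W_m(b))\dd b\lesssim2^{-m}n^\alpha\ell^3\big(m+\log(8n|\sigma|)\big)^3 .
\end{equation}

\emph{Step 2: exchanging speed for frequency.} Fix $m$. Take $\Sigma$ and $N=2^q-1$ from Lemma~\ref{lem:speeds} with $\delta=\delta_m$. Set
\[
\xi_0:=\frac{\delta_m}{Nn^2},\qquad\Lambda:=\frac{6N^3|\sigma|}{\xi_0},\qquad\xi_1:=2N^3(2\Lambda)^q,
\]
and apply Lemma~\ref{lem:cover}. For $a\in\Sigma$ and $\xi\in\R$, let
\[
g^a(\xi,k):=\Psi_m\big(\Rs_a(\sigma-\jj\xi,z,k)\big),
\]
with subscripts denoting partial derivatives. Let $b=a+\beta\in\Omega_a$. Then $\Rs_b(\sigma,z,k)=\Rs_a(\sigma-\jj k\beta,z,k)$, so $W_m(b)=\int g^a_\xi(k\beta,k)\dd k$. By regularity, $k\mapsto g^a(k\beta,k)$ is Lipschitz with compact support. Its derivative integrates to zero, which gives
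\[
-\beta W_m(b)=\int_\R g^a_k(k\beta,k)\dd k .
\]
If $|k\beta|>\xi_1$, then $|k|\dist(b,\Sigma)>2N^3$, so the integrand vanishes by Lemma~\ref{lem:speeds}. With $\kappa:=\xi_0/|\beta|$, it follows that
\[
-\beta W_m(b)=\int_{\xi_0<|k\beta|\le\xi_1}g^a_k(k\beta,k)\dd k+\big[g^a(0,\kappa)-g^a(0,-\kappa)\big]+\int_{-\kappa}^{\kappa}\big[g^a_k(k\beta,k)-g^a_k(0,k)\big]\dd k .
\]
Apply $p$, integrate against $\dd\beta/|\beta|$, and enlarge the domain to $|\beta|<r_a$. Change variables from $\beta$ to $\xi=k\beta$ in the first and last terms, and to $\kappa$ in the middle term. The result is
\begin{align}
\int_{\Omega_a}p(W_m(b))\dd b\le{}&\int_{\xi_0<|\xi|\le\xi_1}\int_{|k|>|\xi|/r_a}p\big(g^a_k(\xi,k)\big)\dd k\,\frac{\dd\xi}{|\xi|}\nonumber\\
&+2\int_{|k|>\xi_0/r_a}p\Big(\frac{g^a(0,k)-g^a(0,-k)}{2k}\Big)\dd k
+2\xi_0\sup_{\xi}\int_\R\|g^a_{k\xi}(\xi,k)\|_F\dd k. \label{eq:three}
\end{align}

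\emph{Step 3: the first two terms.} Fix a class of $\Sigma$ and $\xi\in\R$, and let $\xi_+:=\max\{|\xi|,\xi_0\}$. We claim that, summing over this class,
\begin{equation}\label{eq:claim}
\sum_a\int_{|k|>\xi_+/r_a}p\big(\Dd g^a(\xi,k)\big)\dd k\lesssim2^{-m}\ell^3n^\alpha .
\end{equation}
With $r_a':=3|\sigma|r_a/\xi_0$, the pairs $(a,r'_a)$ are separated, by the choice of $\Lambda$. If $|\sigma'-(\sigma-\jj\xi)|\le\frac12$, then $\Re\sigma'\ge\frac12$ and $|\sigma'|\le2|\sigma|+|\xi|\le3|\sigma|\xi_+/\xi_0$. Hence $|\sigma'|/r_a'\le\xi_+/r_a$, so Proposition~\ref{prop:variation} at $\sigma'$ covers the domains of integration in \eqref{eq:claim}.

Since $\|\Dd\,\Theta_\delta(\Rs_a)\|_F\lesssim\delta\|\Dd\Rs_a\|_F$, the bound on $J_F$ shows that each term $\Theta_\delta$ of $\Psi_m$ contributes at most a constant times $\delta_mn=2^{-m}$. When $m=0$, there is also the term $\Rs_a^2=-\partial_\sigma\Rs_a$. Cauchy's formula on the circle of radius $\frac12$ about $\sigma-\jj\xi$, with the bound on $J_p$, shows that it contributes at most a constant times $\ell^3n^\alpha$. This proves \eqref{eq:claim}.

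\emph{Step 4: the last term.} Writing $\Rs=\Rs_a(\sigma-\jj\xi,z,k)$,
\[
g^a_{k\xi}=D^2\Psi_m(\Rs)[\partial_k\Rs,\jj\Rs^2]+D\Psi_m(\Rs)[\jj\,\partial_k(\Rs^2)] .
\]
As $\|\Rs\|\le1$, this has Frobenius norm $\lesssim\sqrt n\,\|\partial_k\Rs\|_F$. Apply Proposition~\ref{prop:variation} to the single pair $(a,\infty)$. The last term of \eqref{eq:three}, summed over $\Sigma$, is then $\lesssim N\xi_0n^{3/2}\le2^{-m}$.

Adding over the $q$ classes gives
\[
\int p(W_m(b))\dd b\lesssim q\big(1+\log(\xi_1/\xi_0)\big)\,2^{-m}\ell^3n^\alpha .
\]
Each of $q$, $\log\Lambda$ and $\log(1/\xi_0)$ is $\lesssim m+\log(8n|\sigma|)$, so \eqref{eq:goal} follows.
\end{proof}

\subsection{Peak bounds}
It remains to invert the Laplace transform along the path of each observer.

\begin{theorem}[Upper bounds]\label{thm:upper}
For every $n\times n$ Rogers function $\Phi$, there is a finite measure $M$ with Hermitian values such that $\widehat M(k)=e^{-\Phi(k)}$ for all real $k\ne0$. It satisfies
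\[
\|M\|_\dir\lesssim n^{1/2}\log^7(8n),\qquad\|M\|_\pk\lesssim n^{3/4}\log^7(8n).
\]
\end{theorem}
\begin{proof}
First let $\Phi$ be regular. Then $\|e^{-t\Phi(k)}\|\le e^{-t\eta k^2}$, and the kernel
\[
m_t(x):=\frac1{2\pi}\int_\R e^{\jj kx-t\Phi(k)}\dd k
\]
is continuous for $t>0$ and of order $t^{-1/2}$. For fixed $b$, the Laplace transform of $t\mapsto t^2m_t(bt)$ is
\begin{equation}\label{eq:laplace}
\mathcal F_b(s)=\frac{z^2}{\pi}\int_\R\Rs_b(zs,z,k)^3\dd k
\end{equation}
with $z=1$. For any $z\in\C^+$ of modulus one, the right-hand side is analytic on the half-plane $\Re(zs)>0$, where it is of order $(\Re(zs))^{-5/2}$ by \eqref{eq:decay}. For $s>0$, it equals the integral of $\pi^{-1}(s+\Phi(\kappa)-\jj\kappa b)^{-3}$ along the line $\kappa\in z^{-1}\R$. This does not depend on $z$, by \eqref{eq:decay} and Cauchy's theorem on each half-line. Thus \eqref{eq:laplace} continues $\mathcal F_b$ to $\C\setminus(-\infty,0]$, with decay of order $|s|^{-5/2}$ on $|\arg s|\le\frac{3\pi}4$.

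The inversion integral at $t=1$ may therefore be taken along the two rays
\[
s=\frac1{\cos\epsilon}\pm\jj\tau e^{\pm\jj\epsilon},\qquad\tau\ge0 .
\]
On them choose $z=e^{\mp\jj\epsilon}$. Then $\sigma:=zs$ has $\Re\sigma=1$ and $|\sigma|\le2+\tau$, while $|e^s|\lesssim e^{-\tau\sin\epsilon}$. Since $m_1(b)=\frac1{2\pi\jj}\int e^s\mathcal F_b(s)\dd s$, Proposition~\ref{prop:sum} gives
\[
\int p(m_1(b))\dd b\lesssim n^\alpha\ell^3\int_0^\infty e^{-\tau\sin\epsilon}\log^3\big(8n(2+\tau)\big)\dd\tau\lesssim n^\alpha\ell^7 .
\]
The vectors $u,w$ were arbitrary, so $M(\dd x):=m_1(x)\dd x$ satisfies both bounds.

For general $\Phi$ and $\eta>0$, define
\[
\Phi_\eta(k):=\frac{k}{k+\eta}\,\Phi(k+\eta)+\eta k^2,\qquad k\in\C^+,
\]
and extend by $\Phi_\eta(-\overline k)=\Phi_\eta(k)^*$. This is a regular Rogers function, and $\Phi_\eta\to\Phi$ pointwise as $\eta\to0$. The associated measures have uniformly bounded variation, so a subsequence converges weakly-$*$ to a finite measure $M$. Its transform equals $e^{-\Phi}$ almost everywhere, and hence on $\R\setminus\{0\}$ by continuity. The bounds persist by \eqref{eq:lsc}. Finally, $M$ has Hermitian values because $\widehat M(-k)=\widehat M(k)^*$.
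\end{proof}

\section{The extremal matrices}
\label{sec:lower}
Both exponents are already attained by $\Phi(k)=A+\jj kB$. When the eigenvalues of $B$ have very different magnitudes, the coordinates decouple one at a time as $|k|$ increases. The resolvent then passes through the stages of a Gaussian elimination, and the aim is to make these stages add up coherently.

\subsection{A Toeplitz construction}
Let $T=T^\top\in\C^{n\times n}$ be accretive. Write $T_l$ for its leading $l\times l$ block, and pad $T_l^{-1}$ with zeros to size $n$, with $T_0^{-1}:=0$. Block inversion gives
\begin{equation}\label{eq:Delta}
\Delta_l(T):=T_l^{-1}-T_{l-1}^{-1}=c_l\,x_lx_l^\top,\qquad c_l:=(T_l^{-1})_{ll}\in\C^+ .
\end{equation}
Here $x_l$ is the unique vector that is supported on the first $l$ coordinates, has $l$th entry $1$, and makes the first $l-1$ entries of $Tx_l$ vanish.

\begin{lemma}\label{lem:toeplitz}
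Let $n=2m$ and $s:=\sin\epsilon+\jj$. There exist a real symmetric $A\succeq0$ and a unit vector $u$ such that $T=s+A$ satisfies
\[
\sum_{l}\|\Delta_l(T)u\|\gtrsim\frac{n^{3/4}}\ell,\qquad\Big\|\sum_{l\text{ odd}}\Delta_l(T)\Big\|\gtrsim\frac{n^{1/2}}\ell .
\]
\end{lemma}
\begin{proof}
Let $\beta:=\frac14-\frac\epsilon\pi$, and consider the $m\times m$ Toeplitz matrix with a Fisher--Hartwig jump symbol~\cite{bottcher},
\[
K_{ab}:=\frac1{2\pi}\int_0^{2\pi}e^{\jj\beta(\theta-\pi)}e^{\jj(b-a)\theta}\dd\theta=\frac{\sin\pi\beta}{\pi(\beta+b-a)},\qquad0\le a,b<m .
\]
Both $K$ and $K^\top$ have norm at most one, and numerical range in the convex hull of the arc $\{e^{\jj\theta}\mid|\theta|\le\pi\beta\}$. Let $\mathbf e_0,\dots,\mathbf e_{m-1}$ be the standard basis of $\C^m$. Let $U$ be the unitary matrix whose columns $2q+1$ and $2q+2$ are $(\mathbf e_q,\mathbf e_q)/\sqrt2$ and $(\jj\mathbf e_q,-\jj\mathbf e_q)/\sqrt2$. The matrix $S:=U^*\diag(K,K^\top)U$ has the same norm and numerical range bounds. It is symmetric, because its $2\times2$ blocks are
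\[
\frac12\begin{bmatrix}K_{ab}+K_{ba}&\jj(K_{ab}-K_{ba})\\-\jj(K_{ab}-K_{ba})&K_{ab}+K_{ba}\end{bmatrix}.
\]

Apply \eqref{eq:Delta} to $S$. The last column $f$ of the unpadded $S_l^{-1}$ has $\|f\|\ge1$, so $\Re c_l=\Re(f^*S_lf)\ge\cos\pi\beta\ge1/\sqrt2$. For $l=2q+1$, one has $Ux_l=(x,y)/\sqrt2$. Here $x$ and $y$ are supported on $\{0,\dots,q\}$, both have $q$th entry $1$, and the entries $0,\dots,q-1$ of $Kx$ and $K^\top y$ vanish. The conditions on $y$ prescribe $q$ zeros of a rational function, so that
\[
\sum_{a=0}^q\frac{y_a}{\lambda+\beta-a}=\kappa_q\,\frac{\prod_{a=0}^{q-1}(\lambda-a)}{\prod_{a=0}^{q}(\lambda+\beta-a)},\qquad\kappa_q:=\sum_{a=0}^qy_a .
\]
The residue at $\lambda=q-\beta$ is $y_q=1$, which yields
\[
\kappa_q=\prod_{a=1}^q(1-\beta/a)^{-1}\ge(q+1)^\beta .
\]
Let $\mathbf 1\in\R^m$ be the vector of ones. The unit vector $u_0:=U^\top(0,\mathbf 1)/\sqrt m$ satisfies $u_0^\top x_{2q+1}=\kappa_q/\sqrt{2m}$. Since $\|x_l\|\ge1$ and $n^\epsilon\le e$,
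\begin{equation}\label{eq:S}
\sum_l\|\Delta_l(S)u_0\|\gtrsim\sum_{q<m}\frac{\kappa_q}{\sqrt m}\gtrsim n^{3/4},\qquad
\Re\sum_{l\text{ odd}}u_0^\top\Delta_l(S)u_0\gtrsim\sum_{q<m}\frac{\kappa_q^2}{m}\gtrsim n^{1/2}.
\end{equation}

It remains to bring $S$ into the form $s+A$. Write $e^{\jj\pi/4}S=X_1+\jj X_2$ with $X_1,X_2$ real and symmetric. The rotated arc runs from angle $\epsilon$ to $\frac\pi2-\epsilon$, so the eigenvalues of $X_1$ and $X_2$ lie in $[\sin\epsilon,1]$. Factor $X_2=V^\top V$, with $V$ real and upper triangular, and put
\[
T:=V^{-\top}(X_1+\jj X_2)V^{-1}=s+A,\qquad A:=V^{-\top}(X_1-X_2\sin\epsilon)V^{-1}\succeq0 .
\]
Triangularity gives $\Delta_l(T)=e^{-\jj\pi/4}V\Delta_l(S)V^\top$. As $\|V^{-1}\|^2\le1/\sin\epsilon\lesssim\ell$, the result follows from \eqref{eq:S}, with $u$ parallel to $V^{-\top}u_0$.
\end{proof}

\subsection{Lower bounds}
A suitable $B$ now places each $\Delta_l$ at its own scale, with the odd ones on the negative half-line.

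\begin{theorem}[Lower bounds]\label{thm:lower}
For every $n$, there exist real symmetric $n\times n$ matrices $A\succeq0$ and $B$ such that the measures with $\widehat M_t(k)=e^{-t(A+\jj kB)}$ satisfy
\[
\sup_{t>0}\|M_t\|_\st\gtrsim\frac{n^{1/2}}{\log^2(8n)},\qquad\sup_{t>0}\|M_t\|_\pk\gtrsim\frac{n^{3/4}}{\log^2(8n)} .
\]
\end{theorem}
\begin{proof}
The case $n=1$ is trivial, and a decoupled coordinate can always be added, so assume that $n$ is even. Take $T=s+A$ and $u$ from Lemma~\ref{lem:toeplitz}, and let $\Delta_l,c_l$ refer to $T$. For large $\lambda>0$, set $B:=\diag\big((-\lambda)^l\big)_{l=1}^n$. By Theorem~\ref{thm:upper}, $\overline M:=\int_0^\infty e^{-st}M_t\dd t$ is a finite measure. Its Fourier transform is $(T+\jj kB)^{-1}$. Each of its three gains is at most $1/\Re s\lesssim\ell$ times the supremum of the same gain of $M_t$.

Fix $l$, and let $P_l$ be the projection onto the $l$th coordinate. As $\lambda\to\infty$, block inversion gives
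\[
\big(T+\kappa(-\lambda)^{-l}B\big)^{-1}\longrightarrow(T+\kappa P_l)_l^{-1}=T_{l-1}^{-1}+\frac{\Delta_l}{1+c_l\kappa},
\]
locally uniformly in $\kappa\in\C\setminus\{0,-1/c_l\}$. Integrating around a small circle about $-1/c_l$ shows that the left-hand side has a pole inside it, for large $\lambda$. This accounts for $n$ distinct zeros of the polynomial $\det(T+yB)$, which has degree $n$ in $y$. Each zero is therefore simple, and the same integrals give the limits of the residues. By partial fractions,
\[
(T+\jj kB)^{-1}=\sum_{l=1}^n\frac{\Delta_l+o(1)}{1+\jj k\mu_l},\qquad\mu_l=(-\lambda)^l\big(c_l+o(1)\big),
\]
where the $o(1)$ terms do not depend on $k$.

Since $\Re c_l>0$, the function $(1+\jj k\mu_l)^{-1}$ is the transform of the density $(-1)^l\mu_l^{-1}e^{-x/\mu_l}$ on the half-line $(-1)^lx>0$. This density has integral one. Its $L^1$ norm stays bounded as $\lambda\to\infty$, and all but $o(1)$ of it lies in $\lambda^{l-1/2}<|x|<\lambda^{l+1/2}$. These sets are disjoint, so
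\[
\liminf_{\lambda\to\infty}\|\overline M\|_\pk\ge\sum_l\|\Delta_lu\|,\qquad\lim_{\lambda\to\infty}\overline M((-\infty,0])=\sum_{l\text{ odd}}\Delta_l .
\]
Lemma~\ref{lem:toeplitz} completes the proof, once $\lambda$ is large enough.
\end{proof}

\section{Peak bounds for the line}
\label{sec:lines}
\subsection{The matched line}
The preceding results can now be applied to the propagation matrix. The extremal matrices are realised by uncoupled resistances and arbitrarily weak mutual inductances.

\begin{theorem}[Propagation matrix]\label{thm:matched}
Under Assumption~\ref{ass:relax}, for every $d>0$, the matrix $\Cb^{1/2}H_d(s)\Cb^{-1/2}$ is the Laplace transform of a finite measure $\mathsf h_d$ on $[0,\infty)$, and
\[
\|\mathsf h_d\|_\st\le\|\mathsf h_d\|_\dir\lesssim n^{1/2}\log^7(8n),\qquad\|\mathsf h_d\|_\pk\lesssim n^{3/4}\log^7(8n).
\]
Conversely, for every $n$ and $\delta>0$, there is a line with constant coefficients $\Cb=\I$, $\Gb=0$, diagonal $\Rb\succeq0$ and $\|\Lb-\I\|\le\delta$, for which
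\[
\sup_{d>0}\|\mathsf h_d\|_\st\gtrsim\frac{n^{1/2}}{\log^2(8n)},\qquad\sup_{d>0}\|\mathsf h_d\|_\pk\gtrsim\frac{n^{3/4}}{\log^2(8n)} .
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:gamma}, Theorem~\ref{thm:upper} applies to $\Phi(k)=d\,\Gamma(\jj k)$, and gives a measure $\mathsf h_d$ with the stated bounds. Its Fourier transform is the boundary value of $e^{-d\Gamma(s)}$, which is analytic and contractive on $\C^+$. By the Paley--Wiener theorem, $\mathsf h_d$ is supported on $[0,\infty)$ and has Laplace transform $e^{-d\Gamma}$.

For the converse, take $A,B$ from Theorem~\ref{thm:lower}, in an orthonormal basis that makes $A$ diagonal. Set $\Rb=2A$ and $\Lb=\I+2\eta B$, with $\eta>0$ small. Fix a real $k\ne0$, and let $s=\jj k/\eta$. Proposition~\ref{prop:gamma} and continuity give $\Hr(\Gamma(s)/s)\succeq0$, so
\[
\Gamma(s)=s\sqrt{\I+2\eta B+2A/s}=s+\jj kB+A+O(\eta).
\]
Hence $e^{ds}e^{-d\Gamma(s)}\to e^{-d(A+\jj kB)}$ boundedly as $\eta\to0$. The left-hand side is the Fourier transform of $\mathsf h_d$ in the variable $x=(t-d)/\eta$. The lower bounds follow from \eqref{eq:lsc} and Theorem~\ref{thm:lower}, for all sufficiently small $\eta$.
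\end{proof}

\begin{remark}[General conductance]\label{rem:G}
The restriction $Y=y\Cb$ cannot simply be dropped. Take $n=2$ and $\Lb=\Cb=\I$, with $\Rb=\begin{bsmallmatrix}1&0\\0&0\end{bsmallmatrix}$ and $\Gb=\begin{bsmallmatrix}1&\kappa\\ \kappa&\kappa^2\end{bsmallmatrix}$. Then $\Rb\Gb=\begin{bsmallmatrix}1&\kappa\\0&0\end{bsmallmatrix}$ is idempotent, and $H_d(s)\to\I-(1-e^{-d})\Rb\Gb$ as $s\downarrow0$. Even the static voltage gain is thus unbounded as $\kappa\to\infty$.
\end{remark}

\subsection{Transients}
No such restriction is needed when voltages and currents are measured together. An end of the line is \emph{open} if $i=0$ there, and \emph{short-circuited} if $v=0$. Solutions are understood in the weak sense, and suprema as essential suprema.

\begin{theorem}[Free transients]\label{thm:transient}
Under Assumption~\ref{ass:const}, consider \eqref{eq:telegraph} on $\R$, or on $[0,d]$ with each end open or short-circuited. For bounded initial data, $f=(\Cb^{1/2}v,\Lb^{1/2}i)$ satisfies
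\[
\forall t\ge0,\qquad\sup_\zeta\|f(t,\zeta)\|\lesssim n^{3/4}\log^7(8n)\,\sup_\zeta\|f(0,\zeta)\| .
\]
For every $n$, there exist a line, initial data and a time for which the ratio of these suprema is $\gtrsim n^{3/4}/\log^2(8n)$.
\end{theorem}
\begin{proof}
On $\R$, apply Theorem~\ref{thm:upper} in dimension $2n$ to $t(A+\jj kB)$, with the matrices \eqref{eq:AB}. On $[0,d]$, extend the solution to $\R$ by repeated reflection, taking $v$ even and $i$ odd about an open end, and the reverse about a short-circuited end. This preserves both \eqref{eq:telegraph} and $\|f\|$.

For the lower bound, take $A,B$ from Theorem~\ref{thm:lower}, and $\eta>0$ such that $B_1:=\I+\eta B\succ0$. Set $\Lb=\Cb=B_1^{-1}$ and $\Rb=\Gb=B_1^{-1/2}AB_1^{-1/2}$. Then $v=i=B_1^{1/2}f_1$ solves \eqref{eq:telegraph} whenever $\partial_tf_1+B_1\partial_\zeta f_1+Af_1=0$, and $f=(f_1,f_1)$. The kernel of the latter equation is the image of $M_t$ under $x\mapsto t+\eta x$, which proves the claim on $\R$. The kernel has compact support, so the claim also holds on sufficiently long finite lines.
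\end{proof}

The smaller exponent governs the surge that follows the closing of a switch onto an unloaded line.

\begin{corollary}[Switching overvoltage]\label{cor:switch}
Let Assumption~\ref{ass:const} hold with $\Gb=0$. Suppose the line is initially at rest, its end $\zeta=d$ is open, and $v(t,0)=v_0\neq0$ for $t>0$. Then
\[
\sup_{t,\zeta}\|\Cb^{1/2}v(t,\zeta)\|\lesssim n^{1/2}\log^7(8n)\,\|\Cb^{1/2}v_0\| .
\]
For every $n$, some such line and some $v_0$ make the left-hand side $\gtrsim n^{1/2}\log^{-2}(8n)\,\|\Cb^{1/2}v_0\|$.
\end{corollary}
\begin{proof}
The pair $(v-v_0,i)$ solves \eqref{eq:telegraph} with a short circuit at $\zeta=0$ and initial value $(-v_0,0)$. After reflection, this initial value is a scalar square wave times a constant vector, so the bound on $\|\cdot\|_\dir$ in Theorem~\ref{thm:upper} applies. Until the wave reaches the open end, $v(\cdot,\zeta)$ is the step response of $H_\zeta$. The lower bound therefore follows from Theorem~\ref{thm:matched}, with $d$ large.
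\end{proof}

\subsection{Implications of bounds}
\subsubsection{The role of losses}
On a lossless line, $\mathsf h_d=\sum_lP_l\,\delta_{\tau_l}$, where the $\tau_l$ are the distinct modal delays and the $P_l$ are orthogonal projections that sum to $\I$. Thus $\|\mathsf h_d\|_\st=\|\mathsf h_d\|_\dir=1$, and $\|\mathsf h_d\|_\pk\le\sqrt n$, with equality for $n$ distinct delays. Theorem~\ref{thm:matched} shows that constant resistances worsen these figures by a power of $n$. It also shows that frequency-dependent losses, with any number of relaxation times, do not raise the exponents further.

\subsubsection{Diagonalizability}
None of the upper bounds involves the conditioning of a modal transformation. For the lines covered here, modal amplitudes may diverge near a defective configuration, but the physical peak gains cannot.

\subsubsection{Other systems}
Let $A,D\succeq0$ and $B$ be Hermitian $n\times n$ matrices. Theorem~\ref{thm:upper}, with duality and interpolation, shows that the solution operator of
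\[
\partial_tf+B\partial_xf+Af=D\partial_x^2f
\]
has norm $\lesssim n^{3/4}\log^7(8n)$ on $L^r(\R;\C^n)$, for all $t\ge0$ and $1\le r\le\infty$. Neither strict hyperbolicity nor a coupling condition is needed. Similarly, for arbitrary Hermitian $A$ and $B$, the measure in the representation $e^{A+tB}=\int e^{tx}M(\dd x)$ of~\cite{katsnelson} satisfies $\|M\|_\pk\lesssim n^{3/4}\log^7(8n)\,e^{\lambda_{\max}(A)}$. To see this, take $\Phi(k)=\lambda_{\max}(A)-A+\jj kB$.

\section{Conclusion}
\label{sec:conclusion}
For the uniform lines and terminations considered here, peak amplification is bounded in terms of the number of conductors alone. Up to logarithmic factors, the worst case is $n^{3/4}$ for arbitrary signals, and $n^{1/2}$ for signals of fixed direction. Both exponents come from interpolation between a ray in the complex plane on which the resolvent has a positive representation, and a ray on which only a trace estimate is available. No modal decomposition enters the argument.

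The results have limits. The upper and lower bounds differ by a factor $\log^9(8n)$, and the absolute constants have not been optimised, so they do not supply design margins for small $n$. The extremal lines satisfy the symmetry and sign conditions of Assumption~\ref{ass:const}, but the differences between their modal speeds span many scales, and they are not claimed to arise from a particular cross-section. Nonuniform lines, and terminations other than matched, open and short-circuited ones, are not covered.

\end{document}
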